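\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Instance-Optimal Sparse Recovery at Unknown Noise Levels\\ and Unknown Null Space Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square root LASSO and its extension to arbitrary norms, the rLASSO, recover sparse signals without knowledge of the noise level. The guarantee of Petersen and Jung requires a tuning parameter above a threshold, which is given by the order and the robustness constant of a robust null space property, and their error bound grows linearly with this parameter. We remove the need to know the threshold. By solving polynomially many convex programs we select the tuning parameter from the measurements. The selected minimizer obeys the error bound that belongs to the best robustness constant of the matrix, up to a dimension-free factor. For errors in $\ell_q$ with $q>1$ this factor depends on $q$ only. The threshold itself turns out to be NP-hard to approximate within an exponential factor. A variant of the rule adapts to an unknown order and gives a parameter-free decoder for matrices with a restricted isometry property. We also characterize which constants any decoder has to know. For a fixed tuning parameter, we replace the known error bound by a sharp one.
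\end{abstract}

\section{Introduction}
A nearly sparse signal $x$ is to be estimated from $y=Ax+e$, where nothing is known about the noise $e$. The standard decoders each need some further information. Basis pursuit denoising needs a bound on the noise, and greedy and thresholding methods need a sparsity level at which $A$ is a restricted isometry \cite[Chapters 4 and 6]{FR}. Basis pursuit has no parameter, but its robustness rests on a quotient property \cite{Woj,BA}, which does not follow from the restricted isometry property. The guarantees for cross validation in \cite{Ward} use additional random measurements.

The square root LASSO \cite{BCW} can be tuned without the noise level. Adcock, Bao and Brugiapaglia \cite{ABB} analyzed it under a robust null space property. Petersen and Jung \cite[Theorem 3.1]{PJ} treated an arbitrary norm in the data term and called the resulting program rLASSO. If $A$ has the $\ell_q$-robust null space property of order $S$ with constants $\rho$ and $\tau$, they obtain stable and robust recovery for every tuning parameter $\lambda>\tau S^{1-1/q}$. Their noise constant is of order $\lambda S^{1/q-1}$ for large $\lambda$, so a good bound requires $\tau S^{1-1/q}$ to be known up to a constant factor. They estimate this number for two random ensembles and ask for efficient methods for general matrices \cite[Section 4]{PJ}. They also leave open whether their error bound is sharp. Later work on the square root LASSO concerns the sensitivity of its minimizers \cite{BBH}, fast solvers \cite{MMKJ} and function approximation \cite{AG}. To our knowledge, all guarantees of this form still take a valid $\lambda$ as given.

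The data-driven rules closest to ours follow Lepski's principle \cite{Lep} of comparing the estimators for different parameters with each other. Such rules were given for the LASSO in \cite{CLW,BLT} and for the square root LASSO by Derumigny \cite{Der}. They are designed for random noise, and their tests contain a constant of the matrix that has to be supplied. In \cite{Der}, for instance, one needs a restricted eigenvalue at an order where it is known to be positive. Conditions of this kind are NP-hard to verify \cite{TP,DF}.

\subsection*{Our Contribution}
We keep Lepski's pairwise comparisons but use them to test the matrix. The null space inequality is checked only on differences of finitely many computed vectors, and we take the most optimistic constants that survive. These constants may be false for $A$. We prove that the corresponding rLASSO minimizer is nevertheless about as accurate as if the best true constants had been supplied, for all signals and all noise vectors.

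Our main result, Theorem \ref{thm:main}, takes $S$ and $\rho$ as input and adapts to $\tau$. For $q>1$ its constant has the order $(1-\rho)^{-1}$, which no decoder can improve. For $q=1$ we only obtain $(1-\rho)^{-2}$. Theorem \ref{thm:order} takes $\tau$ as input and adapts to $S$ and $\rho$. Theorem \ref{thm:sharp} sharpens the error bound of \cite[Theorem 3.1]{PJ} under unchanged assumptions and gives matching examples. In the second part we prove that the threshold cannot be approximated efficiently unless $\mathrm P=\mathrm{NP}$, and that $\{S,\rho\}$ and $\{\tau\}$ are exactly the minimal sets of inputs, even for decoders with unlimited running time.

\section{Preliminaries}\label{sec:prelim}
Throughout, $A\in\R^{M\times N}$, $\norm{\cdot}$ is a norm on $\R^M$, $q\in[1,\infty]$ and
\[
\theta:=1-\tfrac1q\in[0,1].
\]
We write $[N]=\{1,\dots,N\}$, $s_+=\max\{s,0\}$ and $0^0=1$. For $T\subseteq[N]$ the vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. The set of $S$-sparse vectors is $\Sigma_S$, and $d_1(v,\Sigma_S)$ is the $\ell_1$-distance from $v$ to it. We measure the head and the tail of $v$ by
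\[
h_S(v):=\max_{|T|\le S}\norm{v_T}_q,\qquad t_S(v):=S^{-\theta}d_1(v,\Sigma_S)=S^{-\theta}\min_{|T|\le S}\norm{v_{T^c}}_1 .
\]
Both extrema are attained at any set of $S$ indices of largest entries in absolute value. We call this a \emph{leading set} of order $S$.

\begin{definition}
Let $S\in[N]$, $\rho\in[0,1]$ and $\tau>0$. A vector $v\in\R^N$ is \emph{$(S,\rho,\tau)$-admissible} if
\[
h_S(v)\le\rho\,t_S(v)+\tau\norm{Av}.
\]
If $\rho<1$ and every vector is admissible, then $A$ has the \emph{$\ell_q$-robust null space property} of order $S$ with stableness constant $\rho$ and robustness constant $\tau$ \cite[Definition 4.21]{FR}. We write RNSP$(S,\rho,\tau)$.
\end{definition}
Admissibility of a given vector can be checked by sorting its entries. It is preserved when $\rho$ or $\tau$ increases.

\begin{definition}[\cite{PJ}]
A map $Q:\R^M\to\R^N$ is a \emph{stable robust decoder} (SRD) of order $S$ with constants $C$ and $D$ if
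\[
\norm{Q(y)-x}_q\le CS^{-\theta}d_1(x,\Sigma_S)+D\norm{y-Ax}\qquad\text{for all }x\in\R^N,\ y\in\R^M .
\]
\end{definition}
For $\lambda>0$ and $V\subseteq[N]$ we consider the convex program
\begin{equation}\label{eq:P}
\min_{z\in\R^N}\ \norm{z_{V^c}}_1+\lambda\norm{y-Az}.\tag{$P_{\lambda,V}$}
\end{equation}
It has a minimizer, since it is a best approximation problem from a subspace of a finite-dimensional normed space. For $V=\emptyset$ it is the rLASSO. The idea of leaving an estimated support $V$ unpenalized is taken from \cite{VL,WY}.

\section{Recovery Results for rLASSO}\label{sec:results}
\subsection{Recovery Guarantee for an Unknown Robustness Constant}\label{sub:main}
The following rule receives a list of guesses for the order and the robustness constant, sorted from cautious to optimistic.

\begin{algorithm}[Self-tuned rLASSO]\label{alg}
The input consists of $A$, $y$, a test level $\hat\rho\in[0,1]$ and pairs $(S_j,\tau_j)$, $j\in[J]$.
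\begin{enumerate}
\item For each $j$ set $\lambda_j:=2\tau_jS_j^\theta$. Compute a minimizer $z^j$ of $(P_{\lambda_j,\emptyset})$, a leading set $V_j$ of $z^j$ of order $S_j$, and a minimizer $w^j$ of $(P_{\lambda_j,V_j})$.
\item Let $k\in[J]$ be the largest index such that $z^k-z^j$ and $z^k-w^j$ are $(S_k,\hat\rho,\tau_k)$-admissible for all $j<k$.
\item Return $x^\#:=z^k$.
\end{enumerate}
\end{algorithm}
The index $1$ always passes the test in step 2, and ties in step 1 may be broken arbitrarily. The output is an ordinary rLASSO minimizer. The vectors $w^j$ enter only through the test.

Let $A^\dagger$ be the Moore--Penrose inverse and $e_1$ the first unit vector. Set $\tau_-:=\norm{Ae_1}^{-1}$ and let $\tau_+$ be any number with $\norm{A^\dagger e}_1\le\tau_+\norm{e}$ for all $e\in\R^M$. If $\norm{\cdot}$ is an $\ell_p$-norm, the sum of the absolute values of the entries of $A^\dagger$ will do.

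\begin{theorem}[Recovery without the threshold]\label{thm:main}
Let $S\in[N]$ and $\rho\in[0,1)$, and let $A$ have RNSP$(S,\rho,\tau)$ for some $\tau$. Run Algorithm \ref{alg} with
\[
\hat\rho=\rho,\qquad S_j=S,\qquad \tau_j=2^{1-j}\tau_+,\qquad J=1+\lfloor\log_2(\tau_+/\tau_-)\rfloor .
\]
Then for all $x\in\R^N$ and $y\in\R^M$ the output obeys
\begin{equation}\label{eq:main}
\norm{x^\#-x}_q\le\frac{1}{1-\rho}\min\Big\{\frac{24}{1-\rho},\frac{126}{\theta^2}\Big\}
\Big(S^{-\theta}d_1(x,\Sigma_S)+2\tau\norm{y-Ax}\Big).
\end{equation}
For $q=1$ the second entry of the minimum is read as $\infty$.
\end{theorem}
For the proof see Subsection \ref{pf:main}. The input does not involve $\tau$, so \eqref{eq:main} holds with the smallest robustness constant that $A$ has for $S$ and $\rho$. The crude bound $\tau_+$ affects only the number $2J$ of convex programs. For rational $A$, an $\ell_p$-norm and the above choice of $\tau_+$, this number is polynomial in the bit length of $A$. Approximate minimizers suffice, see Remark \ref{rem:approx}.

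For $q>1$ and known $\tau$, the optimally tuned rLASSO is shown in \cite[Corollary 3.2]{PJ} to be an SRD with
\begin{equation}\label{eq:old}
C=2\frac{(1+\rho)^2}{1-\rho},\qquad D=2\frac{3+\rho}{1-\rho}\,\tau .
\end{equation}
Thus not knowing $\tau$ costs at most the factor $63/\theta^2$, which we have not tried to optimize. A safe fixed parameter such as $2\tau_+S^\theta$ would instead put $\tau_+$ into the bound, and $\tau_+/\tau$ can be arbitrarily large. We do not know whether an efficient rule can avoid the additional factor $(1-\rho)^{-1}$ for $q=1$.

\subsection{Recovery Guarantee for an Unknown Order}\label{sub:order}
For normalized matrices one often has a bound on $\tau$ but does not know up to which order it is valid.

\begin{theorem}[Recovery at all orders]\label{thm:order}
Let $\tau>0$ and run Algorithm \ref{alg} with $\hat\rho=1$, $J=N$ and $(S_j,\tau_j)=(j,\tau)$. Then for all $S$ and $\rho$ such that $A$ has RNSP$(S,\rho,\tau)$, and for all $x\in\R^N$ and $y\in\R^M$,
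\[
\norm{x^\#-x}_q\le\frac{42}{1-\rho}\Big(S^{-\theta}d_1(x,\Sigma_S)+\tau\norm{y-Ax}\Big).
\]
\end{theorem}
For the proof see Subsection \ref{pf:order}. It does not use the vectors $w^j$, which may be omitted here. Recall that $\delta_{2S}$ is the smallest $\delta$ with $|\norm{Av}_2^2-\norm{v}_2^2|\le\delta\norm{v}_2^2$ for all $v\in\Sigma_{2S}$.

\begin{corollary}[A decoder without parameters]\label{cor:rip}
Let $q=2$, $\norm{\cdot}=\norm{\cdot}_2$ and $\tau=2.1$ in Theorem \ref{thm:order}, so that $A$ and $y$ are the only input. Then for every $S$ with $\delta_{2S}<4/\sqrt{41}$ and all $x$ and $y$,
\[
\norm{x^\#-x}_2\le c\,\big(S^{-1/2}d_1(x,\Sigma_S)+\norm{y-Ax}_2\big),
\]
where $c$ depends only on $\delta_{2S}$.
\end{corollary}
This is also proved in Subsection \ref{pf:order}. Under the same hypothesis, the bound for basis pursuit in \cite[Theorem 1.4]{BA} multiplies the noise by a quotient constant of $A$.

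\subsection{Sharp Error Bound for a Fixed Tuning Parameter}\label{sub:sharp}
We now return to the setting of \cite[Theorem 3.1]{PJ}. Given $\rho\in[0,1)$, $\mu>\tau>0$ and $\sigma,\epsilon\ge0$, define
\begin{align*}
(a_0,b_0)&:=\Big(\frac{(\tau+\rho\mu)\sigma+2\mu\tau\epsilon}{\mu-\tau},\ \sigma\Big),&
(a_1,b_1)&:=\Big(\frac{2\rho\sigma+(\tau+\rho\mu)\epsilon}{1-\rho},\ \frac{2\sigma+(\tau+\mu)\epsilon}{1-\rho}\Big).
\end{align*}
Let $\mathcal E(\sigma,\epsilon)$ be the maximum of $\Phi(a,b):=a^\theta(a+b)^{1-\theta}$ on the segment that joins these two points.

\begin{theorem}[Worst-case error of rLASSO]\label{thm:sharp}
Let $\lambda>\tau S^\theta$ and $\mu:=\lambda S^{-\theta}$.
\begin{enumerate}
\item[(1)] If $A$ has RNSP$(S,\rho,\tau)$, then for all $x$ and $y$ every minimizer $x^\#$ of $(P_{\lambda,\emptyset})$ obeys
\[
\norm{x^\#-x}_q\le\mathcal E(\sigma,\epsilon)\le\max_{i\in\{0,1\}}\Big(a_i+\frac{b_i}{q}\Big),
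\qquad\text{where }\sigma=t_S(x),\ \epsilon=\norm{y-Ax}.
\]
\item[(2)] Let $\rho\in(0,1)$ and let $\sigma,\epsilon\ge0$ not both vanish. There are a matrix $A$ with RNSP$(S,\rho,\tau)$ for $\norm{\cdot}=\norm{\cdot}_1$, vectors $x,y$ with $t_S(x)=\sigma$ and $\norm{y-Ax}_1=\epsilon$, and a minimizer $x^\#$ such that $\norm{x^\#-x}_q$ equals $\mathcal E(\sigma,\epsilon)$ if $q\in\{1,\infty\}$, and is at least $(1-2/S)_+^{1/q}\,\mathcal E(\sigma,\epsilon)$ otherwise.
\end{enumerate}
\end{theorem}
Hence $\mathcal E$ is the smallest bound in terms of $q,\rho,\tau,\mu,\sigma,\epsilon$ that holds for all orders, matrices and norms, provided $\rho>0$.

\begin{corollary}\label{cor:sharp}
With $\rho':=\max\{\rho,2\tau/\mu-1\}$ we have for every $q$
\begin{equation}\label{eq:allq}
\mathcal E(\sigma,\epsilon)\le\frac{(1+\rho')(2\sigma+\mu\epsilon)+2\tau\epsilon}{1-\rho'} .
\end{equation}
If $\rho>0$ and $\mu=\tau/\rho$, then $\mathcal E(\sigma,\epsilon)\le2(1+1/\rho)^{1/q}(\rho\sigma+\tau\epsilon)/(1-\rho)$.
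\end{corollary}
Both statements are proved in Subsection \ref{pf:sharp}. The right side of \eqref{eq:allq} is the bound of \cite{PJ} for $q=1$. For $q>1$ their bound has $(1+\rho')^2$ in place of $1+\rho'$ and $(3+\rho')\tau$ in place of $2\tau$, with a value of $\rho'$ that is at least as large. So Theorem \ref{thm:sharp} is never weaker, and it is strictly stronger for all $q>1$. For $q=2$ and $\rho\to1$, both $C$ and $D/\tau$ in \eqref{eq:old} behave like $8/(1-\rho)$, while the tuning $\mu=\tau/\rho$ gives $2\sqrt2/(1-\rho)$.

\section{Limits of Estimating the Tuning Parameter}\label{sec:limits}
\subsection{Hardness of the Threshold}\label{sub:hard}
Let $A$ have an RNSP of order $S$. By \cite[Corollary 3.10]{PJ}, the rLASSO with a fixed $\lambda$ has $x$ as its unique minimizer for all $x\in\Sigma_S$ and $y=Ax$ if and only if $\lambda$ exceeds
\[
\tau_1^0:=\sup_{v\notin\ker A}\ \max_{|T|\le S}\frac{\norm{v_T}_1-\norm{v_{T^c}}_1}{\norm{Av}} .
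\]
The parameter chosen by Algorithm \ref{alg} depends on $y$ and may lie below this threshold. The next result shows that estimating the threshold beforehand is no substitute. It answers the question from \cite[Section 4]{PJ} in the negative for worst-case matrices, and complements the hardness results in \cite{TP,DF}.

\begin{proposition}\label{prop:hard}
Let $\norm{\cdot}=\norm{\cdot}_p$ with fixed $p\in[1,\infty]$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm computes, from $S$ and an injective rational matrix $A$, a number in $[\tau_1^0,2^N\tau_1^0]$.
\end{proposition}
For the proof see Subsection \ref{pf:hard}.

\subsection{Which Constants Have to Be Known}\label{sub:know}
\begin{definition}
Fix $q$. A subset $\mathcal K$ of the three parameters $S,\rho,\tau$ is \emph{sufficient} if there are a function $\Gamma:[0,1)\to[0,\infty)$ and decoders, depending only on $A$, the norm and the values of the parameters in $\mathcal K$, with the following property. Whenever $A$ has RNSP$(S,\rho,\tau)$, the corresponding decoder is an SRD of order $S$ with constants $\Gamma(\rho)$ and $\Gamma(\rho)\tau$.
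\end{definition}
The definition puts no limit on the running time.

\begin{theorem}\label{thm:know}
$\mathcal K$ is sufficient if and only if it contains $\tau$ or contains both $S$ and $\rho$. In all cases $\Gamma(\rho)\ge2^{1/q}/(1-\rho)$.
\end{theorem}
For the proof see Subsection \ref{pf:know}. In particular, whenever any decoder can work with the parameters in $\mathcal K$, the self-tuned rLASSO can.

\section{Proofs of Section \ref{sec:results}: Recovery Results for rLASSO}
We begin with four elementary facts.

\begin{lemma}\label{lem:basic}
Let $v\in\R^N$, $a=h_S(v)$ and $b=t_S(v)$.
\begin{enumerate}
\item[(a)] $S^{-\theta}\norm{v_U}_1\le(|U|/S)^\theta a$ whenever $|U|\le S$.
\item[(b)] $b\le S^{-\theta}\norm{v_{R^c}}_1+(|R|/S-1)_+\,a$ for every $R\subseteq[N]$.
\item[(c)] $\norm{v}_q\le\Phi(a,b)\le a+b/q$.
\item[(d)] For $\rho\in[0,1]$ the function $g:=h_S-\rho\,t_S$ satisfies $g(v+u)\le g(v)+\norm{u}_1$ for all $u$.
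\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is H\"older's inequality. Every entry outside a leading set has modulus at most $S^{-1/q}a$. Hence $d_1(v,\Sigma_S)\le d_1(v,\Sigma_{|R|})+(|R|-S)_+S^{-1/q}a$, which gives (b). For $q<\infty$ it also gives $\norm{v}_q^q\le a^q+(S^{-1/q}a)^{q-1}S^\theta b=a^{q-1}(a+b)$, and for $q=\infty$ we have $\norm{v}_\infty=a$. The second inequality in (c) is the weighted arithmetic-geometric mean inequality. Finally, $g$ is the maximum over $|T|\le S$ of the functions $\norm{v_T}_q-\rho S^{-\theta}\norm{v_{T^c}}_1$, each of which is $1$-Lipschitz in $\ell_1$.
\end{proof}

\subsection{Proofs of Subsection \ref{sub:main}: Unknown Robustness Constant}\label{pf:main}
The next lemma compares a minimizer with an arbitrary vector $u$. It refines the usual cone argument \cite[Section 4.3]{FR} and assumes nothing about $A$ except that one vector is admissible.

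\begin{lemma}[Comparison]\label{lem:comp}
Let $S\in[N]$, $\rho\in[0,1]$, $\tau>0$ and $\lambda=2\tau S^\theta$. Let $U,V\subseteq[N]$ with $|U|\le S$, and set
\[
H_U(u):=S^{-\theta}\norm{u_{U^c}}_1+\tau\norm{y-Au},\qquad
\omega:=\Big(\frac{|U\setminus V|}{S}\Big)^\theta+\Big(\frac{|U\cup V|}{S}-1\Big)_+ .
\]
Assume $\omega\le1$ and $\rho\omega<1$. Let $z$ minimize \eqref{eq:P} and let $z-u$ be $(S,\rho,\tau)$-admissible. Then:
\begin{enumerate}
\item[(a)] $\norm{z-u}_q\le6H_U(u)/(1-\rho\omega)$.
\item[(b)] If $V=\emptyset$, then $H_U(z)\le3H_U(u)/(1-\rho\omega)$.
\item[(c)] If $|V|=|U|$ and $\omega<1$, then $H_U(z)\le6H_U(u)/(1-\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $v=z-u$, $a=h_S(v)$, $b=t_S(v)$, $\epsilon=\norm{y-Au}$, $r=\norm{y-Az}$ and $H=H_U(u)$. Let $R=U\cup V$ and $\omega_1=(|U\setminus V|/S)^\theta$. The set $V^c$ is the disjoint union of $R^c$ and $U\setminus V$. Comparing the objective at $z$ and at $u$, and using Lemma \ref{lem:basic}(a) on $U\setminus V$, we get
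\begin{equation}\label{eq:c1}
S^{-\theta}\norm{z_{R^c}}_1+2\tau r\le S^{-\theta}\norm{u_{R^c}}_1+\omega_1a+2\tau\epsilon .
\end{equation}
Since $\norm{v_{R^c}}_1\le\norm{z_{R^c}}_1+\norm{u_{R^c}}_1$ and $R^c\subseteq U^c$, Lemma \ref{lem:basic}(b) gives the first of the inequalities
\begin{equation}\label{eq:c2}
b+2\tau r\le\omega a+2H,\qquad a\le\rho b+\tau\epsilon+\tau r .
\end{equation}
The second follows from admissibility and $\norm{Av}\le\epsilon+r$. Note that $\tau\epsilon\le H$.

(a) Add the inequalities \eqref{eq:c2} with weights $1+\rho$ and $1+\omega$. This gives
\[
(1-\rho\omega)(a+b)\le2(1+\rho)H+(1+\omega)\tau\epsilon+(\omega-1-2\rho)\tau r\le6H,
\]
and $\norm{v}_q\le a+b$ by Lemma \ref{lem:basic}(c).

(b) Adding them with weights $\rho$ and $1$ gives
\begin{equation}\label{eq:c3}
(1-\rho\omega)a\le(1+2\rho)H+(1-2\rho)\tau r .
\end{equation}
Since $\omega(1-2\rho)\le1-\rho\omega$, it follows that $(1-\rho\omega)(\omega a-\tau r)\le\omega(1+2\rho)H$. Here $R=U$, so \eqref{eq:c1} yields
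\[
H_U(z)\le2H+\omega a-\tau r\le\frac{2+\omega}{1-\rho\omega}H .
\]

(c) The vector $v$ is also $(S,1,\tau)$-admissible, so \eqref{eq:c3} holds with $\rho=1$ and gives $a\le3H/(1-\omega)$. Since $|V\setminus U|=|U\setminus V|$, we have $S^{-\theta}\norm{z_{V\setminus U}}_1\le S^{-\theta}\norm{u_{V\setminus U}}_1+\omega_1a$. We add this to \eqref{eq:c1}. As $U^c$ is the disjoint union of $R^c$ and $V\setminus U$, we obtain
\[
H_U(z)\le2H+2\omega a\le\frac{2+4\omega}{1-\omega}H .\qedhere
\]
\end{proof}

We apply the lemma twice, once between $x$ and a correctly tuned vector, and once between that vector and the output. Each application can cost a factor $(1-\rho)^{-1}$. For $q>1$ the vectors $w^j$ allow us to pay this factor only once.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: The list contains a valid guess.} The function $g=h_S-\rho\,t_S$ is nonpositive on $\ker A$, and $v-A^\dagger Av\in\ker A$. By Lemma \ref{lem:basic}(d), $g(v)\le\norm{A^\dagger Av}_1\le\tau_+\norm{Av}$ for all $v$. Hence $A$ has RNSP$(S,\rho,\tau')$ with $\tau':=\min\{\tau,\tau_+\}$. Testing with $e_1$ shows $\tau'\ge\tau_-$. So there is $j\in[J]$ with $\tau'\le\tau_j<2\tau'$. Every vector is $(S,\rho,\tau_j)$-admissible, so $j$ passes the test and $k\ge j$.

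Write $H_U$ for the functional of Lemma \ref{lem:comp} with parameters $(S,\tau_j)$. Let $T$ be a leading set of $x$ of order $S$ and put
\[
G:=H_T(x)\le S^{-\theta}d_1(x,\Sigma_S)+2\tau\norm{y-Ax}.
\]
Lemma \ref{lem:comp}(a),(b) with $u=x$, $U=T$, $V=\emptyset$ and $\omega=1$ give
\begin{equation}\label{eq:oracle}
\norm{z^j-x}_q\le\frac{6G}{1-\rho},\qquad H_T(z^j)\le\frac{3G}{1-\rho}.
\end{equation}
This settles the case $k=j$. From now on let $k>j$.

\emph{Step 2: Use of the test.} For $u\in\{z^j,w^j\}$ the vector $z^k-u$ is $(S,\rho,\tau_k)$-admissible. We apply Lemma \ref{lem:comp}(a) with parameters $(S,\rho,\tau_k)$ and $V=\emptyset$. Since $\tau_k\le\tau_j$, we obtain
\begin{equation}\label{eq:test}
\norm{z^k-u}_q\le\frac{6H_U(u)}{1-\rho(|U|/S)^\theta}\qquad\text{for }u\in\{z^j,w^j\}\text{ and all }|U|\le S .
\end{equation}
With $u=z^j$ and $U=T$, this and \eqref{eq:oracle} give $\norm{z^k-x}_q\le24G/(1-\rho)^2$, which is the first bound in \eqref{eq:main}. For the second bound let $\theta>0$ and $\delta:=|T\setminus V_j|/S$.

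\emph{Step 3: The case $\delta\ge\theta/3$.} Here $z^j$ is concentrated on the smaller set $U:=T\cap V_j$, which has $(1-\delta)S$ elements. Indeed, $U^c=T^c\cup V_j^c$, and $\norm{z^j_{V_j^c}}_1\le\norm{z^j_{T^c}}_1$ because $V_j$ is a leading set. Therefore
\[
H_U(z^j)\le2H_T(z^j)\le\frac{6G}{1-\rho}.
\]
By concavity $(1-\delta)^\theta\le1-\theta\delta\le1-\theta^2/3$. Now \eqref{eq:oracle} and \eqref{eq:test} give
\[
\norm{z^k-x}_q\le\frac{6G}{1-\rho}+\frac{108\,G}{\theta^2(1-\rho)}\le\frac{114\,G}{\theta^2(1-\rho)} .
\]

\emph{Step 4: The case $\delta<\theta/3$.} Here $w^j$ is accurate with a constant that does not depend on $\rho$. Apply Lemma \ref{lem:comp} with parameters $(S,\rho,\tau_j)$ to $z=w^j$, $u=x$, $U=T$ and $V=V_j$. By convexity $3^{-\theta}\le1-2\theta/3$, so
\[
\omega=\delta^\theta+\delta\le3^{-\theta}+\theta/3\le1-\theta/3 .
\]
Parts (a) and (c) give $\norm{w^j-x}_q\le18G/\theta$ and $H_T(w^j)\le18G/\theta$. With $u=w^j$ and $U=T$ in \eqref{eq:test} we conclude
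\[
\norm{z^k-x}_q\le\frac{18\,G}{\theta}+\frac{108\,G}{\theta(1-\rho)}\le\frac{126\,G}{\theta^2(1-\rho)} .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:approx}
Suppose that each program is solved only up to an additive error $\eta$ in the objective. Then \eqref{eq:c1} holds with $\tau\epsilon$ increased by $\eta/2$, so Lemma \ref{lem:comp} holds with $H_U(u)+\eta/2$ on the right sides. A valid guess still passes the test, since all vectors are admissible for it. The proof above and the one below then go through with $G+\eta$ in place of $G$.
\end{remark}

\subsection{Proofs of Subsection \ref{sub:order}: Unknown Order}\label{pf:order}
\begin{proof}[Proof of Theorem \ref{thm:order}]
Every vector is $(S,1,\tau)$-admissible, so $k\ge S$. Let $T$ be a leading set of $x$ of order $S$, let $H_T$ be the functional with parameters $(S,\tau)$, and let $G:=H_T(x)$.

Suppose first that $(k/S)^\theta\le2$. Then $\lambda_k=2\tau'S^\theta$ with $\tau'\in[\tau,2\tau]$, and $A$ has RNSP$(S,\rho,\tau')$. Lemma \ref{lem:comp}(a) with these parameters, $u=x$, $U=T$ and $V=\emptyset$ gives $\norm{z^k-x}_q\le12G/(1-\rho)$.

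Now suppose that $(k/S)^\theta>2$. As in \eqref{eq:oracle}, we have $\norm{z^S-x}_q\le6G/(1-\rho)$ and $H_T(z^S)\le3G/(1-\rho)$. By the test, $z^k-z^S$ is $(k,1,\tau)$-admissible. Apply Lemma \ref{lem:comp}(a) with parameters $(k,1,\tau)$, $u=z^S$, $U=T$ and $V=\emptyset$. Then $\omega=(S/k)^\theta<1/2$, and the functional of order $k$ is at most the one of order $S$. Hence $\norm{z^k-z^S}_q\le12H_T(z^S)\le36G/(1-\rho)$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rip}]
By \cite[Theorem 6.13]{FR}, see also \cite[Theorem 2.4]{BA}, a matrix with $\delta:=\delta_{2S}<4/\sqrt{41}$ has RNSP$(S,\rho_\delta,\tau_\delta)$ for $q=2$ and the Euclidean norm, where
\[
\rho_\delta=\frac{\delta}{\sqrt{1-\delta^2}-\delta/4}<1,\qquad\tau_\delta=\frac{\sqrt{1+\delta}}{\sqrt{1-\delta^2}-\delta/4}.
\]
The number $\tau_\delta$ increases with $\delta$ and is less than $2.05$ at $\delta=4/\sqrt{41}$. So $A$ has RNSP$(S,\rho_\delta,2.1)$ and Theorem \ref{thm:order} applies.
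\end{proof}

\subsection{Proofs of Subsection \ref{sub:sharp}: Fixed Tuning Parameter}\label{pf:sharp}
Our examples are matrices that are weak in one prescribed direction.

\begin{lemma}\label{lem:example}
Let $v\in\R^N\setminus\{0\}$, $\epsilon,r\ge0$, $\tau>0$ and $f(u):=\langle u,v\rangle/\norm{v}_2^2$. Define $A=A(v,\epsilon,r,\tau)$ by
\[
Au:=\big(\epsilon f(u),\ rf(u),\ \tau^{-1}(u-f(u)v)\big)\in\R^{N+2},
\]
and let $\norm{\cdot}=\norm{\cdot}_1$. Then $\norm{Av}=\epsilon+r$. If $\rho<1$ and $h_S(v)\le\rho\,t_S(v)+\tau(\epsilon+r)$, then $A$ has RNSP$(S,\rho,\tau)$.
\end{lemma}
\begin{proof}
The first claim follows from $f(v)=1$. By Lemma \ref{lem:basic}(d), every $u$ satisfies
\[
g(u)\le|f(u)|\,g(v)+\norm{u-f(u)v}_1\le\tau\norm{Au}_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(1) Let $v=x^\#-x$, $a=h_S(v)$, $b=t_S(v)$ and $r=\norm{y-Ax^\#}$. Minimality gives $\lambda(r-\epsilon)\le\norm{x}_1-\norm{x+v}_1$. If $T$ is a leading set of $x$, the right side is at most $\norm{v_T}_1-\norm{v_{T^c}}_1+2\norm{x_{T^c}}_1$. It is also at most $\norm{v}_1\le S^\theta(a+b)$. Together with the RNSP we obtain
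\begin{align}
a&\le\rho b+\tau(\epsilon+r),\label{eq:s1}\\
\mu r&\le a+2\sigma-b+\mu\epsilon,\label{eq:s2}\\
\mu r&\le a+b+\mu\epsilon.\label{eq:s3}
\end{align}
Adding \eqref{eq:s1} and \eqref{eq:s2} and using $\mu>\tau$ gives $b\le b_1$. Inserting the smaller of the bounds \eqref{eq:s2} and \eqref{eq:s3} into \eqref{eq:s1} gives
\[
a\le\psi(b):=\frac{\rho\mu b+2\mu\tau\epsilon+\tau(\sigma-|b-\sigma|)}{\mu-\tau}.
\]
Direct substitution shows that \eqref{eq:s1} and \eqref{eq:s2} are equalities at the two triples
\begin{equation}\label{eq:vertices}
(a,b,r)=\Big(a_0,b_0,\frac{(1+\rho)\sigma+(\tau+\mu)\epsilon}{\mu-\tau}\Big)\qquad\text{and}\qquad(a,b,r)=(a_1,b_1,0).
\end{equation}
Since $b_1\ge b_0=\sigma$, it follows that $\psi(b_i)=a_i$ for $i=0,1$. The function $\psi$ increases on $[0,\sigma]$ and is affine on $[\sigma,b_1]$. With $b':=\max\{b,\sigma\}$, the point $(\psi(b'),b')$ therefore lies on the segment and dominates $(a,b)$ in both coordinates. As $\Phi$ is monotone, Lemma \ref{lem:basic}(c) gives both claimed inequalities.

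(2) Let $(a,b)$ maximize $\Phi$ on the segment. Then $a>0$ and $b\ge\sigma$. By taking a convex combination of the triples \eqref{eq:vertices} we find $r\ge0$ such that \eqref{eq:s1} and \eqref{eq:s2} are equalities. Put $\alpha:=S^{-1/q}a$. Let $v$ be a nonnegative vector made of three blocks $B_1,B_2,B_3$ with $\ell_1$-norms $S^\theta a$, $S^\theta\sigma$ and $S^\theta(b-\sigma)$. The block $B_1$ consists of $S$ entries $\alpha$. In each of the other two blocks all entries equal $\alpha$, except for at most one smaller entry. Then $h_S(v)=a$ and $t_S(v)=b$, so $A:=A(v,\epsilon,r,\tau)$ has RNSP$(S,\rho,\tau)$ by Lemma \ref{lem:example}.

Set $x:=-v_{B_1\cup B_2}$ and $y:=Ax+(\epsilon,0,0)$, so that $t_S(x)=\sigma$ and $\norm{y-Ax}_1=\epsilon$. Every $z$ can be written as $x+sv+u$ with $s\in\R$ and $f(u)=0$. Then
\[
\norm{z}_1+\lambda\norm{y-Az}_1\ge S^\theta\big((a+\sigma+\mu\epsilon)|1-s|+(b-\sigma+\mu r)|s|\big)+\Big(\frac\lambda\tau-1\Big)\norm{u}_1,
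\]
with equality if $u=0$. The coefficients of $|1-s|$ and $|s|$ agree by equality in \eqref{eq:s2}, and $\lambda>\tau$. Hence $x^\#:=x+v$ is a minimizer. For $q\in\{1,\infty\}$ we have $\norm{v}_q=\Phi(a,b)$. For the other $q$ we use that at least $S+Sb/a-2$ entries of $v$ equal $\alpha$, so
\[
\norm{v}_q^q\ge a^{q-1}(a+b)-2a^q/S\ge(1-2/S)\,\Phi(a,b)^q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The sum $a_1+b_1$ equals the right side of \eqref{eq:allq} with $\rho$ in place of $\rho'$, and that expression increases in $\rho'$. From $(1+\rho')\mu\ge2\tau$ we get $\mu/(\mu-\tau)\le2/(1-\rho')$, and so
\[
a_0+b_0=\frac{\mu}{\mu-\tau}\big((1+\rho)\sigma+2\tau\epsilon\big)\le\frac{2(1+\rho')\sigma+(1+\rho')\mu\epsilon+2\tau\epsilon}{1-\rho'} .
\]
This proves \eqref{eq:allq}. For $\mu=\tau/\rho$ we have $a_0=a_1=2(\rho\sigma+\tau\epsilon)/(1-\rho)$ and $b_0\le b_1\le a_1/\rho$. Hence $\mathcal E(\sigma,\epsilon)\le(1+1/\rho)^{1/q}a_1$.
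\end{proof}

\section{Proofs of Section \ref{sec:limits}: Limits of Estimating the Tuning Parameter}
\subsection{Proofs of Subsection \ref{sub:hard}: Hardness of the Threshold}\label{pf:hard}
\begin{proof}[Proof of Proposition \ref{prop:hard}]
For a simple graph on $[n]$, $n\ge2$, with edge set $E$, and for $c\in\R^n$, put
\[
P(c):=\sum_{i<j}|c_i-c_j|,\qquad F(c):=\sum_{\{i,j\}\in E}|c_i-c_j| .
\]
Let $\phi$ be the minimum of $F(c)/P(c)$ over the nonconstant $c\in\{0,1\}^n$. Computing $\phi$ is the uniform sparsest cut problem, which is NP-hard \cite{BBPP}. Integration over level sets gives $F\ge\phi P$ on all of $\R^n$. The number $\phi$ is a fraction in $[0,1]$ with denominator at most $n^2$. There are polynomially many such fractions, and distinct ones differ by at least $n^{-4}$. So it suffices to decide whether $\phi\le\gamma$ for each such fraction $\gamma$.

Set $\gamma':=\gamma+n^{-4}/2$, $S:=\binom n2$, $m:=4Sn^4$ and $N:=S+m|E|$. Let $Lc\in\R^N$ consist of the $S$ numbers $c_i-c_j$, $i<j$, followed by $m$ copies of $(c_i-c_j)/(\gamma'm)$ for each edge $\{i,j\}$, $i<j$. Then $\norm{Lc}_1=P(c)+F(c)/\gamma'$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $L$, and define
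\[
Au:=(\Pi u,\ \xi u),\qquad\xi:=\frac{2^{-N}}{16n^4N}.
\]
This matrix is injective, rational and computable in polynomial time. Let $g$ be the function of Lemma \ref{lem:basic}(d) for $q=1$ and $\rho=1$. Then $g(u)=2h_S(u)-\norm{u}_1$ and $\tau_1^0=\sup_{u\ne0}g(u)/\norm{Au}_p$.

Suppose that $\phi>\gamma$. Then $(1-2S/m)\phi\ge\phi-n^{-4}/2\ge\gamma'$. Since $h_S(Lc)\le P(c)+SF(c)/(\gamma'm)$, we get
\[
g(Lc)\le P(c)-(1-2S/m)F(c)/\gamma'\le0\qquad\text{for all }c .
\]
By Lemma \ref{lem:basic}(d), $g(u)\le\norm{\Pi u}_1\le N\norm{Au}_p$ for all $u$. Thus $\tau_1^0\le N$.

Suppose that $\phi\le\gamma$, and let $c$ attain $\phi$. Since $\gamma'\le2$,
\[
g(Lc)\ge(1-\gamma/\gamma')P(c)\ge\frac{P(c)}{4n^4},\qquad\norm{ALc}_p\le\xi\norm{Lc}_1\le2\xi P(c).
\]
Thus $\tau_1^0\ge2N2^N$. A number in $[\tau_1^0,2^N\tau_1^0]$ therefore exceeds $N2^N$ exactly when $\phi\le\gamma$.
\end{proof}

\subsection{Proofs of Subsection \ref{sub:know}: Which Constants Have to Be Known}\label{pf:know}
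\begin{proof}[Proof of Theorem \ref{thm:know}]
The sets $\{S,\rho\}$ and $\{\tau\}$ are sufficient by Theorems \ref{thm:main} and \ref{thm:order}, and supersets of sufficient sets are sufficient. It remains to exclude $\{\rho\}$ and $\{S\}$ and to prove the lower bound. We use $A=A(v,\epsilon,0,1)$ from Lemma \ref{lem:example} with $\epsilon>0$. This matrix is injective, so it has an RNSP for every order and every stableness constant, with some finite robustness constant.

Suppose that $\{\rho\}$ is sufficient and take $v=(1,1,1)$. Then $A$ has RNSP$(1,\frac12,1)$ and RNSP$(3,\frac12,\tau')$ for some $\tau'$, and one decoder $Q$ serves both triples. The second guarantee forces $Q(Av)=v$. The first, with $x=0$ and $y=Av$, gives $1\le\norm{v}_q\le\Gamma(\frac12)\epsilon$. This is false for small $\epsilon$.

Suppose that $\{S\}$ is sufficient and take $v=(1,-1,\xi)$ with $\xi\in(0,1)$. Then $A$ has RNSP$(1,\frac1{1+\xi},1)$ and RNSP$(1,\frac12,\tau')$ for some $\tau'$, and again one decoder $Q$ serves both. Let $x=(1,0,\xi)$, $x'=(0,1,0)$ and $y=Ax$, so that $\norm{y-Ax'}_1=\epsilon$. We apply the first guarantee to $x'$ and the second to $x$, and obtain
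\[
1\le\norm{x-x'}_q\le\norm{Q(y)-x'}_q+\norm{Q(y)-x}_q\le\Gamma\big(\tfrac1{1+\xi}\big)\epsilon+\Gamma\big(\tfrac12\big)\xi .
\]
This is false if first $\xi$ and then $\epsilon$ is chosen small enough.

For the lower bound take $v=(1,-1)$ and $\epsilon=1-\rho$, so that $A$ has RNSP$(1,\rho,1)$. The decoder must return $(1,0)$ for $y=A(1,0)$. Its guarantee for $x=(0,1)$ and the same $y$ reads $2^{1/q}\le\Gamma(\rho)(1-\rho)$.
\end{proof}

\end{document}
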